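\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par\noindent}

\begin{document}
\title{Flexibility and Rigidity of Nonlinear Blind Source Separation in Phase Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Flexibility and Rigidity of Nonlinear Source Separation}
\institute{}
\maketitle

\begin{abstract}
Suppose that sensors record an unknown invertible mixture of independent sources. Independence of the sources' states and velocities often determines them, but an algorithm meets this requirement only approximately. This paper describes the approximate solutions when no bound is placed on the unmixing function. First, one phase-space density can be brought arbitrarily close to another by smooth changes of coordinates if and only if a pointwise invariant, the local type, has the same distribution under both. Consequently, every classical system in thermal equilibrium is approximately separable, however strongly its parts interact. Second, maximum likelihood has a sharp threshold at exponential velocity tails. For heavier tails, functions with vanishing excess loss realize every rearrangement of the states that preserves the local type. For exponential or lighter tails, they approach exact solutions, even if they are not invertible. In the sparse-transition model with tail exponent $\alpha\neq2$ and lag $\tau$, the least excess loss of a wrong solution has exact order $\tau^{\max(1-\alpha,0)}$.
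\end{abstract}

\section{Introduction}

Blind source separation (BSS) seeks to recover the signals of independent subsystems from measurements in which they have been mixed. Let $x(t)=f[s(t)]$, where $s$ has $N\ge2$ components and $f$ is an unknown diffeomorphism. If $f$ is linear, independence of the components of $s$ usually determines them \cite{Comon}. If $f$ is nonlinear, it does not. The Darmois construction supplies independent coordinates for essentially any density, and these can be remixed in infinitely many ways \cite{HP}.

Levin \cite{Levin17,Levin08,Levin10} removes this freedom by passing to phase space. He requires the output $u=u[x(t)]$ and its velocity to have a density of the form
\begin{equation}\label{criterion}
\rho(u,\dot u)=\prod_a\rho_a(u_{(a)},\dot u_{(a)}),
\end{equation}
where $u_{(a)}$ is the state of subsystem $a$. One motivation is that the Maxwell--Boltzmann distribution of non-interacting subsystems has this form. When certain fourth-order correlations are non-degenerate, he constructs a solution from the local velocity distributions, whatever the diffeomorphism $f$ may be. In the closely related model of Klindt et al.\ \cite{Klindt}, velocities are replaced by increments over a short lag $\tau$, with density proportional to $\exp(-\sum_i|w_i/\tau|^\alpha)$. That model is identifiable for every $\alpha<2$.

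These results concern exact solutions. However, minimizing mutual information or maximizing likelihood only produces a function whose loss is small, and a test of (\ref{criterion}) only confirms it up to a tolerance. Must a function that nearly satisfies the criterion be near one that satisfies it? This paper studies that question without restricting the mixing function. All losses are population losses, so none of the failures below is due to sampling error. There are four answers:
\begin{enumerate}
\item Approximation preserves the distribution of a pointwise invariant, the local type, and nothing else (Theorem \ref{types}). In particular, every thermal system satisfies (\ref{criterion}) to any accuracy in suitable coordinates (Corollary \ref{thermal}). This is a phase-space counterpart of the Darmois construction.
\item Knowing the exact law of the sources does not remove this freedom if their velocity tails are heavier than exponential (Theorem \ref{heavy}). It does remove it if the tails are exponential or lighter (Theorem \ref{rigid}).
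\item The threshold governs sampled data as well. In the model of \cite{Klindt}, the loss gap between correct and wrong solutions has order $\tau^{1-\alpha}$ for $\alpha<1$, and it does not close for $\alpha\ge1$, $\alpha\neq2$ (Corollary \ref{sparse}). The exponents fitted to natural videos in \cite{Klindt} are below $1$.
\item If the shapes of the local velocity distributions reveal the states, small mutual information suffices for recovery (Theorem \ref{shapes}).
\end{enumerate}

The relation to earlier work is as follows:
\begin{enumerate}
\item Temporal identifiability theorems \cite{Levin17,Klindt,HM,SO} describe the set on which a loss vanishes. Consistency and approximate identifiability are known under additional restrictions on the maps \cite{SO,BS,Nelson}. Nielsen et al.\ \cite{Nielsen} show that a small divergence need not imply similar representations in softmax models. None of these papers classifies the approximate solutions or gives a threshold for their convergence.
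\item The flexibility proof uses corrugations in the spirit of Nash \cite{Nash}, together with a theorem of Brenier and Gangbo \cite{BG}. Derivatives can be prescribed outside a small set by results of Alberti \cite{Alberti} and, for diffeomorphisms, of Goldstein, Grochulska and Haj{\l}asz \cite{GGH}. A likelihood also charges for the exceptional set, and that charge produces the threshold.
\item The rigidity theorem is related to those of Reshetnyak and his successors \cite{Resh,FJM,KMS}, which assume that the derivative is close to a rotation at most points. Here only a law is given, and the map may be discontinuous and many-to-one. The proof borrows a compactness idea from \cite{BBM} and ends with a known Lipschitz--volume argument \cite{BI}.
\end{enumerate}

The next section states and proves the general results. Section \ref{examples} applies them to thermal systems and to sparse transitions, and the last section discusses their implications and limits.

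\section{Method}

\subsection{Local types and losses}

The state space $\Omega$ is a product of $N\ge2$ open intervals. A phase-space law $P$ is the joint law of a state $X\in\Omega$ and a velocity $V\in\R^N$. It is called \emph{regular} if it has a positive continuous density $p(x,v)$, its state density $\int p\,dv$ is smooth, and $p(x,v)\le C_K(1+|v|)^{-N-3}$ for $x$ in each compact set $K$.

Unless stated otherwise, diffeomorphisms are smooth and preserve orientation. A diffeomorphism $u$ carries $P$ to the law $u_*P$ of $(u(X),Du(X)V)$, and it preserves regularity. We write $\|P-Q\|$ for the $L^1$ distance between densities and $\KL$ for the Kullback--Leibler divergence. The mutual information $I(u)$ is the divergence of $u_*P$ from the product of the laws of the $N$ pairs $(u_i,\dot u_i)$. The operator norm of a matrix is $|A|$, and $\SL$ is the group of $N\times N$ matrices with determinant $1$.

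Any smooth positive probability density on $\Omega$ is carried by some diffeomorphism to the uniform density on $(0,1)^N$ \cite{GS}. In such \emph{uniform coordinates}, $p(x,\cdot)$ is a probability density. A change of uniform coordinates acts on it by a matrix in $\SL$. The \emph{local type} of $x$ is the class of $p(x,\cdot)$ modulo $\SL$. In arbitrary coordinates, $x$ has the same type under $P$ as $y$ has under $Q$ if and only if
\begin{equation}\label{sametype}
p(x,\cdot)=(\det A)^2\,q(y,A\,\cdot)\quad\text{for some $A$ with }\det A>0.
\end{equation}

In uniform coordinates, the distance between two types is
\begin{equation}\label{typedist}
d(x,y)=\inf_{A\in\SL}\int|p(x,v)-q(y,Av)|\,dv .
\end{equation}
This is continuous in $(x,y)$, because both densities vary continuously in $L^1$ and $\SL$ acts isometrically. It vanishes only for equal types. To see this, let the integral tend to zero along $A_n$, and take a ball $B$ carrying more than $3/4$ of each density. Then $B\cap A_n^{-1}B$ eventually has $p(x,\cdot)$-mass at least $1/2$, whereas its volume tends to zero if $|A_n|\to\infty$. Hence $A_n$ is bounded, and any limit point satisfies (\ref{sametype}). Thus the types form a separable metric space.

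A \emph{matching} of $P$ with $Q$ is a joint law of two states that have the state laws of $P$ and $Q$ and whose types are almost surely equal. A matching exists exactly when the two distributions of types coincide. In that case, one may draw a type and then draw the two states independently given that type. This is the \emph{independent matching}.

Finally, let the sources $(S,W)$ have a regular law $Q$ on $\R^N\times\R^N$. At lag $\tau>0$, the data are $f(S)$ and $f(S+\tau W)$. At $\tau=0$, their law is $f_*Q$. For a candidate unmixing function $u$, put $U=u\circ f$ and
\begin{equation}\label{loss}
W_U=\frac{U(S+\tau W)-U(S)}{\tau},\qquad
L_\tau(U)=\KL\big(\mathrm{law}(U(S),W_U)\,\big\|\,Q\big),
\end{equation}
with $W_U=DU(S)W$ if $\tau=0$. When $u$ is a diffeomorphism, $L_\tau$ is its excess expected negative log-likelihood over that of $f^{-1}$. The definition makes sense for every Borel map if $\tau>0$, and for every $C^1$ map if $\tau=0$.

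\subsection{Flexibility of the unmixing function}

\begin{theorem}\label{types}
Let $P$ and $Q$ be regular. The weak limits of the laws of $(X,u_k(X))$, over all sequences of diffeomorphisms with $\|u_{k*}P-Q\|\to0$, are exactly the matchings of $P$ with $Q$. In particular, $\inf_u\|u_*P-Q\|=0$ if and only if $P$ and $Q$ have the same distribution of local types.
\end{theorem}

\begin{theorem}\label{heavy}
Let $Q$ be regular, and suppose that for each compact $K$
\begin{equation}\label{heavytail}
\sup_{s\in K}\log\frac1{q(s,w)}=o(|w|)\qquad(|w|\to\infty).
\end{equation}
The weak limits of the laws of $(S,U_k(S))$, over all sequences of diffeomorphisms with $L_0(U_k)\to0$, are exactly the matchings of $Q$ with itself.
\end{theorem}

For example, suppose that $W$ is independent of $S$. Then any map $T$ that preserves the state law and the value of the state density defines a matching. Such a $T$ is a limit in probability of diffeomorphisms with vanishing loss, however it mixes the sources.

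Both theorems rest on one lemma. Let $\Omega$ be an open cube. Call a continuous function $c(x,y,A)\ge0$, defined for $x,y\in\Omega$ and $\det A>0$, \emph{admissible} if
\[
c(x,y,A)\le\Psi(|A|)\quad\text{whenever }1/2\le\det A\le2,
\]
for some nondecreasing $\Psi$ with $\Psi(r)=o(r)$. Put $c_*(x,y)=\inf_{A\in\SL}c(x,y,A)$. A diffeomorphism is \emph{compactly supported} if it is the identity outside a compact subset of $\Omega$.

\begin{lemma}\label{relax}
Let $c$ be admissible, and let $\gamma$ be a measure on $\Omega\times\Omega$ whose marginals are Lebesgue measure. There are compactly supported diffeomorphisms $u_k$ such that the images of Lebesgue measure under $x\mapsto(x,u_k(x))$ converge weakly to $\gamma$, and
\[
\limsup_k\int c(x,u_k,Du_k)\,dx\le\int c_*\,d\gamma .
\]
\end{lemma}

The first four steps below prove the lemma, and the fifth deduces the theorems.

\step{1. A sawtooth shears the derivative at no cost.}
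Call a matrix field \emph{elementary} if it has the form $E(x)=I+t(x)e_ie_j^{\top}$, with $i\ne j$ and $t\in C_c^\infty(\Omega)$. Choose smooth $1$-periodic functions $\sigma_k$ with $|\sigma_k|\le1$ and $\int_0^1|\sigma_k'|\le2$, such that $\sigma_k'=1$ except on an interval of length $1/k$ in each period. Define
\[
g_k(x)=x+k^{-1}\sigma_k(kx_j)\,t(x)\,e_i .
\]
Then
\begin{align*}
Dg_k&=I+\sigma_k'(kx_j)\,t\,e_ie_j^{\top}+k^{-1}\sigma_k(kx_j)\,e_i(\nabla t)^{\top},\\
\det Dg_k&=1+k^{-1}\sigma_k(kx_j)\,\partial_it .
\end{align*}
For large $k$, the map $g_k$ is increasing along each line parallel to $e_i$, so it is a compactly supported diffeomorphism. Moreover, $g_k\to\mathrm{id}$ and $\det Dg_k\to1$ uniformly, $Dg_k\to E$ in measure, and $\int|Dg_k|$ is bounded.

Let $H$ be a compactly supported diffeomorphism with $1/2<\det DH<2$, and put $H_k=H\circ g_k$. For large $k$, $H_k$ obeys the same determinant bounds. Thus, for every $\eta>0$,
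\[
c(x,H_k,DH_k)\le\Psi(C|Dg_k|)\le\eta|Dg_k|+C_\eta .
\]
These integrands are therefore uniformly integrable, and Vitali's theorem gives
\begin{equation}\label{oneshear}
\int c(x,H_k,DH_k)\,dx\longrightarrow\int c(x,H,DH\,E)\,dx .
\end{equation}
This is where sublinear growth is needed. The steep part of the sawtooth has vanishing volume, but the integral of its slope does not vanish.

\step{2. Any finite product of shears can be produced in the same way.}
Let $F$ be a compactly supported, volume-preserving diffeomorphism, and let $M=E_1\cdots E_m$ be a product of elementary fields. We claim that, for every admissible $c$ and every $\varepsilon>0$, there is a compactly supported diffeomorphism $u$ with $\sup|u-F|<\varepsilon$, with $1/2<\det Du<2$, and with
\begin{equation}\label{manyshears}
\int c(x,u,Du)\,dx<\int c(x,F,DF\,M)\,dx+\varepsilon .
\end{equation}
For $m=0$, take $u=F$. For $m\ge1$, the function $c(x,y,AE_m(x))$ is admissible. Apply the induction hypothesis to it, with $E_1\cdots E_{m-1}$ and $\varepsilon/2$, to obtain a map $H$. By (\ref{oneshear}) with $E=E_m$, we may take $u=H_k$ for large $k$.

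\step{3. The shears can be chosen to minimize the cost pointwise.}
Let $B_1,B_2,\ldots$ be dense in $\SL$. The bounded functions $\min_{l\le n}c(x,F,DF\,B_l)$ decrease to $c_*(x,F(x))$. Hence there is a measurable field $M$, taking finitely many values in $\SL$, with
\[
\int c(x,F,DF\,M)\,dx<\int c_*(x,F(x))\,dx+\varepsilon .
\]
The matrices $I+te_ie_j^{\top}$ generate $\SL$. Therefore $M$ is a finite product of fields $I+t(x)e_ie_j^{\top}$ with bounded measurable coefficients $t$. Approximate each coefficient boundedly and almost everywhere by functions in $C_c^\infty(\Omega)$. By dominated convergence, the last inequality holds for a product of elementary fields. Step 2 now gives a map $u$ within $\varepsilon$ of $F$ whose cost is less than $\int c_*(x,F(x))\,dx+2\varepsilon$.

\step{4. The positions can be rearranged arbitrarily.}
We use the following result of \cite{BG}. For $N\ge2$, every $\gamma$ as in the lemma is the weak limit of the images of Lebesgue measure under $x\mapsto(x,F_k(x))$, for some compactly supported, volume-preserving diffeomorphisms $F_k$. (One approximates $\gamma$ by permutations of small cubes, and exchanges of adjacent cubes by smooth twists.) Because $c_*$ is bounded and upper semicontinuous,
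\[
\limsup_k\int c_*(x,F_k(x))\,dx\le\int c_*\,d\gamma .
\]
Applying step 3 to $F_k$ with $\varepsilon=1/k$ proves the lemma.

\step{5. The lemma is applied to the two losses.}
Work in uniform coordinates, and write $\tilde q(v)=(\det A)^2q(y,Av)$, so that $\int\tilde q\,dv=\det A$. A change of variables shows that $\|u_*P-Q\|$ and $\KL(u_*P\|Q)$ equal $\int c(x,u,Du)\,dx$ for the respective costs
\begin{equation}\label{costs}
c^{1}=\int|p-\tilde q|\,dv,\qquad
c^{\KL}=\int\Big(p\log\frac p{\tilde q}-p+\tilde q\Big)dv,
\end{equation}
where $p=p(x,v)$. Both are nonnegative, and both vanish when $A$ satisfies (\ref{sametype}).

The cost $c^1$ is continuous and at most $1+\det A$, so it is admissible, and $c^1_*=d$. Thus Lemma \ref{relax} realizes every matching.

Conversely, suppose that $\|u_{k*}P-Q\|\to0$. Then the law of $u_k(X)$ converges to the uniform law, so the joint laws are tight and their limits have the correct marginals. Since $c^1\ge|1-\det A|$, we also have $\det Du_k\to1$ in measure. With $\lambda=(\det A)^{1/N}$, rescaling $v$ gives
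\[
d(x,y)\le c^1(x,y,A)+|1-\det A|+\int\big|\lambda^{-N}p(x,v/\lambda)-p(x,v)\big|\,dv .
\]
Hence $d(x,u_k(x))\to0$ in measure. Because $d$ is continuous, every limit is a matching. This proves Theorem \ref{types}.

For Theorem \ref{heavy}, take $P=Q$. By Pinsker's inequality and Theorem \ref{types}, only matchings can occur as limits. Now let $\gamma$ be a matching, and let $K$ be an open cube with closure in $\Omega$. By (\ref{heavytail}), there is a nondecreasing $\psi(r)=o(r)$, $\psi\geq0$, with $|\log q(y,w)|\le\psi(|w|)$ for $y\in K$. Dominated convergence shows that $c^{\KL}$ is continuous on $K$ and is admissible there, with
\[
\Psi(r)=C+C\int(1+|v|)^{-N-3}\psi(r|v|)\,dv=o(r).
\]
The two marginals of $\gamma|_{K\times K}$ have the same distribution of types. So do the two measures obtained by subtracting them from Lebesgue measure on $K$. Match these remainders independently, and add the result to $\gamma|_{K\times K}$. Apply Lemma \ref{relax} to the resulting measure on $K\times K$, and extend the maps by the identity, which has zero cost outside $K$. We obtain $L_0\to0$, with a limiting joint law that tends to $\gamma$ as $K\uparrow\Omega$. A diagonal sequence completes the proof. \qed

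\subsection{Rigidity for exponential velocity tails}

Let $Q$ be regular on $\R^N\times\R^N$, with state density $\mu$, and put $G(s)=\E[WW^{\top}\mid S=s]$. A \emph{symmetry} of $Q$ is a diffeomorphism $R$, of either orientation, with $R_*Q=Q$. If $Q$ factorizes, every symmetry is an exact solution of (\ref{criterion}), so any theorem on exact uniqueness applies to it.

\begin{theorem}\label{rigid}
Suppose that $G$ is smooth, that the Riemannian metric $G^{-1}$ is complete, and that $\E\exp(2b|W|^\alpha)<\infty$ for some $b>0$ and $0<\alpha\le1$. Let $\tau_k\to0$, and let $U_k$ be maps, not necessarily invertible, with
\begin{equation}\label{smallloss}
L_{\tau_k}(U_k)\big/\tau_k^{1-\alpha}\to0 .
\end{equation}
If $\alpha<1$, assume $\tau_k>0$. If $\alpha=1$, the denominator is $1$ and $\tau_k=0$ is allowed. Then a subsequence of $U_k(S)$ converges in probability to $R(S)$ for some symmetry $R$ of $Q$.
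\end{theorem}

Write $Y_k=U_k(S)$ and $W_k=W_{U_k}$. By Pinsker's inequality, the law of $(Y_k,W_k)$ converges to $Q$. The proof has five steps.

\step{1. The loss prevents the difference quotients from concentrating.}
Let $m_k=\min(|W_k|,1/\tau_k)$ and $a_k=b\tau_k^{1-\alpha}$. The function
\[
h(w)=a_k\min(|w|,1/\tau_k)\,1_{\{|w|>r\}}
\]
satisfies $0\le h(w)\le b|w|^\alpha$. The entropy inequality gives $\E h(W_k)\le L_{\tau_k}(U_k)+\log\E e^{h(W)}$. Using $\log\E e^h\le\E(e^h-1)\le\E he^h$, we obtain
\[
\E\big[m_k;\,|W_k|>r\big]\le\frac{L_{\tau_k}(U_k)}{a_k}+\E\big[|W|e^{b|W|^\alpha};\,|W|>r\big].
\]
The first term tends to zero with $k$, and the second with $r$. Thus, after discarding finitely many terms, the $m_k$ are uniformly integrable.

For $\varphi\in C_c^\infty(\R^N)$, put $F_k=\varphi\circ U_k$ and
\[
Z_k=\frac{F_k(S+\tau_kW)-F_k(S)}{\tau_k}=\frac{\varphi(Y_k+\tau_kW_k)-\varphi(Y_k)}{\tau_k},
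\]
read as a derivative if $\tau_k=0$. Then $|Z_k|\le C_\varphi m_k$, so the $Z_k$ are uniformly integrable. Also, $Z_k-\nabla\varphi(Y_k)\cdot W_k\to0$ in probability, because this difference is at most $C_\varphi\tau_k|W_k|^2$.

\step{2. A subsequence converges to a measurable map $U$.}
For compact $K$, the density $q$ is bounded below on $K\times\{|w|\le1\}$. Hence, if $\tau_k>0$,
\[
\int_K\int_{|w|\le1}|F_k(s+\tau_kw)-F_k(s)|\,dw\,ds\le C\tau_k .
\]
Let $\bar F_k(s)=\int F_k(s+\tau_kw)\rho(w)\,dw$, where $\rho$ is a smooth probability density supported in the unit ball. The last bound gives
\[
\|\bar F_k-F_k\|_{L^1(K)}\le C\tau_k,\qquad\|\nabla\bar F_k\|_{L^1(K)}\le C .
\]
If $\tau_k=0$, the same bounds hold with $\bar F_k=F_k$. By Rellich's theorem, the $F_k$ are precompact in $L^1_{\rm loc}$. Apply this to the functions $\varphi(y)=\chi_n(y)y_i$, where $\chi_n$ is a cutoff equal to $1$ on $\{|y|\le n\}$. Since the $Y_k$ are tight, a diagonal subsequence converges in probability to some $Y=U(S)$. The density of $Y$ is $\mu$.

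\step{3. The derivative of $U$ is the conditional mean of the limiting velocity.}
Along a further subsequence, $(S,W,Y_k,W_k)$ converges in law to $(S,W,Y,W')$, where $(Y,W')$ has law $Q$. For $\zeta\in C_c^\infty(\R^{2N})$, moving the difference quotient onto $\zeta$ gives
\[
\E\Big[\frac{\zeta(S,W)}{q(S,W)}Z_k\Big]\longrightarrow-\iint\varphi(U(s))\;w\cdot\nabla_s\zeta(s,w)\,ds\,dw .
\]
By step 1, the left side also converges to the expectation with $\nabla\varphi(Y)\cdot W'$ in place of $Z_k$. Therefore, in the sense of distributions,
\[
w\cdot\nabla(\varphi\circ U)(s)=\nabla\varphi(U(s))\cdot\E[W'\mid S=s,W=w].
\]
The right side is locally integrable. Testing against products $\zeta_1(s)\zeta_2(w)$ shows that $\varphi\circ U\in W^{1,1}_{\rm loc}$. Taking $\varphi=\chi_n(y)y_i$, we find a matrix field $A$ such that
\begin{equation}\label{condmean}
\E[W'\mid S,W]=A(S)W,\qquad\nabla(\varphi\circ U)=A^{\top}\nabla\varphi(U)\quad\text{for every }\varphi .
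\end{equation}

\step{4. Preservation of the state density forces $A$ to be isometric.}
On $\{|U|<n\}$, the map $U$ agrees with a $W^{1,1}_{\rm loc}$ map whose derivative there is $A$. Thus, up to a null set, $\R^N$ is a countable union of compact sets on each of which $U$ and $A$ agree with a $C^1$ map and its derivative \cite[Ch.~6]{EG}. If $K$ is a compact subset of one of them, the area formula gives
\[
\int_K\mu\le\Pr\{Y\in U(K)\}=\int_{U(K)}\mu\le\int_K\mu(U(s))\,|\det A(s)|\,ds .
\]
Hence $|\det A(S)|\ge\mu(S)/\mu(Y)$ almost surely. Define
\[
\theta=\mu\sqrt{\det G},\qquad B=G(Y)^{-1/2}A(S)G(S)^{1/2},\qquad\delta=\log\theta(S)-\log\theta(Y).
\]
Then $|\det B|\ge e^{\delta}$. The inequality of arithmetic and geometric means, followed by Jensen's inequality and (\ref{condmean}), gives
\begin{equation}\label{chain}
\begin{split}
N\,\E e^{2\delta/N}&\le N\,\E|\det B|^{2/N}\le\E\,\mathrm{tr}\,BB^{\top}\\
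&=\E|G(Y)^{-1/2}A(S)W|^2\le\E|G(Y)^{-1/2}W'|^2=N .
\end{split}
\end{equation}
In particular, $\delta^+$ is integrable. Truncate $\log\theta(S)$ and $\log\theta(Y)$ to $[-n,n]$. Their difference then has mean zero, because $S$ and $Y$ have the same law. Its positive and negative parts increase to $\delta^+$ and $\delta^-$, so $\E\delta=0$. Since $\E e^{2\delta/N}\le1$, strict convexity forces $\delta=0$ almost surely.

Every inequality in (\ref{chain}) is therefore an equality. It follows that, almost surely,
\begin{equation}\label{equalities}
\theta(Y)=\theta(S),\qquad BB^{\top}=I,\qquad W'=A(S)W .
\end{equation}

\step{5. The map $U$ is a smooth symmetry.}
In this step, distances and volumes refer to the metric $G^{-1}$. By (\ref{condmean}) and (\ref{equalities}), if $\varphi\in C_c^\infty$ is $1$-Lipschitz, then $\varphi\circ U$ agrees almost everywhere with a $1$-Lipschitz function. Closed balls are compact by completeness, so countably many such $\varphi$ determine the distance. Hence $U$ has a $1$-Lipschitz version. The state law is $\theta$ times Riemannian volume, and $U$ preserves both this law and $\theta$. Thus the preimage of each Borel set has the same volume as the set itself.

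Let $s\ne s'$ be points at distance at least $2r$, and let $\ell$ be the distance between their images. The disjoint open balls of radius $r$ about $s$ and $s'$ are mapped into the ball of radius $r+\ell$ about $U(s)$. If $\ell=0$, comparing volumes as $r\to0$ gives $2\le1$. So $U$ is injective. If $s$ and $s'$ lie in a compact set and are at distance exactly $2r$, the same comparison gives $\ell\ge(2^{1/N}-1-o(1))r$. So $U$ is locally bi-Lipschitz, and it is open by invariance of domain.

Its local inverses are Lipschitz and have isometric derivative almost everywhere. They are therefore locally $1$-Lipschitz, and $U$ preserves distances locally. By the Myers--Steenrod theorem \cite{MS}, $U$ is a smooth local isometry. Completeness makes it a covering map, and injectivity makes it a diffeomorphism. Finally, $(U(S),DU(S)W)=(Y,W')$ has law $Q$. \qed

\subsection{Sources whose velocity shapes reveal their states}

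Theorem \ref{types} leaves no freedom when the type determines the state. The next result gives a version of this in which the source law is not known. We use the Darmois--Skitovich theorem \cite{Comon}: if two linear forms in independent variables are independent, every variable that occurs in both is Gaussian.

\begin{theorem}\label{shapes}
Let $P=Q$ be a regular product of $N$ one-dimensional subsystems on $\R^N$, and let $\lambda_{j,s}$ be the law of $W_j$ given $S_j=s$. Suppose that no $\lambda_{j,s}$ is Gaussian, and that no two of them with different labels $(j,s)$ differ only by a nonzero scale factor. If diffeomorphisms $U_k$ satisfy $I(U_k)\to0$, there are permutations $\pi_k$ and Borel functions $h_{k,i}$ such that
\[
h_{k,i}(U_{k,i}(S))-S_{\pi_k(i)}\to0\quad\text{in probability, for every }i.
\]
\end{theorem}

\begin{proof}
It suffices to prove this along a subsequence of each subsequence. For a law $\lambda$ with positive density on $\R$, define its shape $[\lambda]$ by rescaling so that the median of $|w|$ is $1$ and identifying the result with its reflection. Metrize shapes by the L\'evy distance, minimized over the reflection. Shapes are continuous under weak convergence to a law with positive density.

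Let $\nu_{k,i}(y)$ be the law of the $i$th output velocity given that $U_{k,i}(S)=y$. Since $U_k$ is injective, conditioning on $U_k(S)$ is the same as conditioning on $S$. Pinsker's inequality therefore shows that, along a subsequence and for almost every $s$, the law of $DU_k(s)W$ given $S=s$ approaches $\bigotimes_i\nu_{k,i}(U_{k,i}(s))$ in $L^1$ distance.

Fix such an $s$, and rescale the rows of $DU_k(s)$ to unit length. For any limit point $A$ of these matrices, the components of $AW$ are independent given $S=s$. By the Darmois--Skitovich theorem, each column of $A$ has at most one nonzero entry. No row vanishes, so $A$ is a signed permutation. Thus the $N$ shapes $[\nu_{k,i}(U_{k,i}(s))]$ approach the $N$ shapes $[\lambda_{j,s_j}]$, up to order.

On $\{1,\ldots,N\}\times[-n,n]$, the map $(j,s)\mapsto[\lambda_{j,s}]$ is continuous and injective, so it has a continuous inverse. Choose measurably a label $(J_{k,i}(y),h_{k,i}(y))$ in this set whose shape is, to within $1/k$, nearest to $[\nu_{k,i}(y)]$. Evaluate these functions at $y=U_{k,i}(S)$, and let $n$ grow sufficiently slowly with $k$. Then the $J_{k,i}$ form a permutation with probability tending to $1$, and $h_{k,i}-S_{J_{k,i}}\to0$ in probability.

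Finally, the $J_{k,i}$ are asymptotically independent, because $I(U_k)\to0$. Independent variables that almost surely form a permutation of $N$ symbols have disjoint supports, so they are constant. Hence the $J_{k,i}$ agree with a nonrandom permutation $\pi_k$ with probability tending to $1$. \qed
\end{proof}

\section{Examples}\label{examples}

\subsection{Systems in thermal equilibrium}

Consider a classical system with smooth positive definite mass matrix $m(x)$ and smooth potential $\Phi(x)$, at inverse temperature $\beta$. Its phase-space density, assumed normalizable, is
\begin{equation}\label{MB}
p(x,v)\propto\det m(x)\,\exp\big\{-\beta\big[\tfrac12v^{\top}m(x)v+\Phi(x)\big]\big\}.
\end{equation}
No assumption is made about the interactions contained in $m$ and $\Phi$.

\begin{corollary}\label{thermal}
There are a product $Q$ of $N$ one-dimensional subsystems and diffeomorphisms $u_k$ with $\|u_{k*}P-Q\|\to0$. In the limiting joint law of $(X,u_k(X))$, outputs $2,\ldots,N$ are independent of $X$, and the first output depends on $X$ only through $\Phi(X)$. If $\Omega$ is bounded, and $m$ and $\Phi$ extend smoothly to its closure with $m$ positive definite, we can also arrange that $I(u_k)\to0$.
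\end{corollary}

\begin{proof}
In uniform coordinates, $p(x,\cdot)$ is a centered Gaussian density with some covariance $G(x)$. Its type is determined by $\det G(x)$, which is proportional to $e^{-2\beta\Phi(x)}$. Let $a$ be the quantile function of $\det G(X)$. It is positive and continuous on $(0,1)$, because the law of $\det G(X)$ is carried by $(0,\infty)$ and has connected support.

Let $Q$ have uniform states and centered Gaussian velocities with covariance $\mathrm{diag}(a(y_1),1,\ldots,1)$. This is a regular product law with the same distribution of types as $P$. Apply Theorem \ref{types} to the independent matching $\gamma$.

For the last statement, obtain uniform coordinates from the successive conditional distribution functions of $X$. This change of coordinates is smooth on the closed box, so $G$, $a$ and their inverses are bounded. Replace each factor $q_i$ of $Q$ by $(1-\varepsilon)q_i+\varepsilon q_0$, where $q_0$ has uniform state and Cauchy velocity. Call the product $Q_\varepsilon$. The cost $c^{\KL}$ for $P$ and $Q_\varepsilon$ grows at most logarithmically in $|A|$, so it is admissible.

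Because $q_\varepsilon\ge(1-\varepsilon)^Nq$, we have $c_*^{\KL}\le-N\log(1-\varepsilon)$ almost everywhere for $\gamma$. Lemma \ref{relax} gives maps $u$, with joint laws arbitrarily near $\gamma$, such that
\[
I(u)\le\KL(u_*P\|Q_\varepsilon)\le\varepsilon-N\log(1-\varepsilon).
\]
The first inequality holds because $Q_\varepsilon$ is a product. Now let $\varepsilon\to0$. \qed
\end{proof}

Thus, to any accuracy, an interacting gas in a box can be presented as $N-1$ free degrees of freedom and one more that carries the potential energy. If the system really consists of non-interacting parts, the same construction supplies nearly optimal solutions that do not recover them.

\subsection{Sources with sparse transitions}

Following \cite{Klindt}, let $S$ be standard Gaussian, and let $W$ be independent of $S$ with density proportional to $\exp(-\sum_i|w_i|^\alpha)$. Assume $\alpha>0$ and $\alpha\ne2$. Here $G$ is a constant multiple of $I$. A symmetry preserves $G$, so it is a rigid motion. It fixes the mean of $S$, and the Darmois--Skitovich theorem applied to $W$ makes it a signed permutation. Define
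\[
\mathrm{err}(U)=\min_R\,\E\min(1,|U(S)-RS|),\qquad
\Delta_\eta(\tau)=\inf_{\mathrm{err}(U)\ge\eta}L_\tau(U),
\]
where $R$ ranges over the signed permutations. Thus $\Delta_\eta$ is the least excess loss of a wrong solution. The next result holds whether $U$ ranges over diffeomorphisms or over all maps allowed in (\ref{loss}).

\begin{corollary}\label{sparse}
There is an $\eta_0>0$ with the following property. For each $0<\eta\le\eta_0$, there are positive constants $c_1,c_2,\tau_0$ such that
\[
c_1\tau^{\max(1-\alpha,0)}\le\Delta_\eta(\tau)\le c_2\tau^{\max(1-\alpha,0)}\qquad(0<\tau\le\tau_0).
\]
Moreover, $\Delta_\eta(0)>0$ if and only if $\alpha\ge1$.
\end{corollary}

\begin{proof}
If the lower bound failed, some sequence with $\tau_k\to0$ and error at least $\eta$ would satisfy (\ref{smallloss}) with exponent $\min(\alpha,1)$. This contradicts Theorem \ref{rigid}. The same argument shows that $\Delta_\eta(0)>0$ for $\alpha\ge1$. For such $\alpha$, a rotation through $\pi/4$ in the $(s_1,s_2)$-plane gives the upper bound, since its loss is finite and independent of $\tau$.

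Now let $\alpha<1$ and $\tau\le1$. Let $U$ rotate each sphere $|s|=r$ in the $(s_1,s_2)$-plane, through an angle that passes smoothly from $\pi/2$ for $r\le1$ to $0$ for $r\ge1+\tau$. This diffeomorphism is a quarter turn on the unit ball and the identity for $|s|\ge2$, so its error is bounded below uniformly in $\tau$. It preserves volume and $|s|$. Consequently,
\[
L_\tau(U)=\E\sum_i\big(|W_{U,i}|^\alpha-|W_i|^\alpha\big).
\]
The sum vanishes unless $\big||S|-1\big|\le\tau(1+|W|)$, an event of probability at most $C\tau$. Since $|U(s)-s|\le4$, we always have $|W_{U,i}|\le|W_i|+8/\tau$. By subadditivity of $r^\alpha$, the sum is at most $N(8/\tau)^\alpha$. Hence $L_\tau(U)\le C\tau^{1-\alpha}$.

Finally, let $T$ be the quarter turn on the unit ball and the identity elsewhere. It defines a matching, and (\ref{heavytail}) holds. Theorem \ref{heavy} gives diffeomorphisms with $L_0\to0$ that converge to $T$ in probability. Thus $\Delta_\eta(0)=0$ whenever $\eta<\mathrm{err}(T)$. \qed
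\end{proof}

For $\alpha<1$, one may instead apply Theorem \ref{heavy} to the independent matching. In the limit, the output is uniformly distributed on the sphere of radius $|S|$, independently of the direction of $S$. Every output is then uncorrelated with every source, although the model is identifiable and the excess loss tends to zero.

\section{Conclusion}

Exact and approximate independence in phase space can behave very differently. Exact factorization constrains how the velocity distributions at neighboring states fit together. Approximate factorization in total variation constrains only their pointwise types. A likelihood restores the lost constraints when it charges at least linearly for large velocities, and it fails to do so when it charges sublinearly.

Several consequences and limitations should be noted:
\begin{enumerate}
\item By Theorem \ref{types}, every coordinate-independent quantity that is continuous in total variation depends only on the distribution of local types. This applies, in particular, to the distance from the set of separable laws. The local scalars of \cite{Levin10} are functions of the type. Properties that involve derivatives, such as the curvature used in \cite{Levin08}, are not.

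\item Every law (\ref{MB}) is a limit in total variation of the exactly separable laws $(u_k^{-1})_*Q$. Consider a test based on any fixed number of independent samples of $(x,\dot x)$. If it has a given level on all separable laws, its power against every thermal system is at most that level. This parallels the hardness of conditional independence testing \cite{SP}.

\item The functions of Lemma \ref{relax} vary rapidly, and the results do not contradict the exact construction in \cite{Levin17}. They show that a restriction on complexity, such as the bin size used there, can be needed for stability even when the data are unlimited.

\item For heavy-tailed sources, a deliberately wrong likelihood can be stable when the correct one is not. Suppose that $G=I$, and minimize $\E[|\dot u|^2/2-\log\det Du]$ over diffeomorphisms. In terms of the singular values $\sigma_i$ of $DU(S)$, the excess loss is
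\[
\tfrac12\,\E\sum_i(\sigma_i^2-1-2\log\sigma_i)\ge\tfrac12\,\E\,\mathrm{dist}^2(DU,\mathrm{SO}(N)).
\]
By \cite{FJM}, a small excess makes $U$ close to a rigid motion on each ball. Only a linear BSS problem remains.

\item Tails of mixed kinds are not completely classified here. Theorem \ref{heavy} can be applied to any two heavy-tailed sources, leaving the others fixed, but the case of exactly one such source remains open. Also, Theorem \ref{rigid} is proved by compactness. It gives the exact order in $\tau$ in Corollary \ref{sparse}, but not the dependence of $c_1$ on $\eta$ or $N$.
\end{enumerate}

\end{document}
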